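# Online Market Making with Limit Order Book and Maker Rebates: A Sharp Transition from $\sqrt T$ to $T^{3/5}$ Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Vischi, Stradi and Marchesi (2026) prove that a market maker who sees a trader's valuation only when no trade occurs can attain $\widetilde O(\sqrt T)$ regret, as under full feedback, when valuations are i.i.d. and market prices are adversarial. We determine how far this guarantee extends when the maker also earns a known rebate $\rho\in(0,1/4]$ on each trade. Suppose the valuation density is at most a known $L\in[3,\infty]$, where $L=\infty$ allows every distribution. We prove that the minimax regret is

$$\widetilde\Theta\left(\sqrt T+\rho\,(\kappa T)^{3/5}\right),\qquad \kappa=\max\left\{0,\;1-\frac1{2\rho L}\right\}.$$

For fixed $\rho$ and $L$, the square-root rate therefore survives exactly when $2\rho L\le1$. Above this threshold the exponent is $3/5$, while under full feedback it remains $1/2$. The lower bound holds with a constant, known market price. The upper bound holds with high probability against adaptive prices.

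## 1 Introduction

A market maker's quotes determine both what it earns and what it learns. Traders who accept a quote reveal little about their valuations, whereas traders who decline may leave a visible order in the book. A wider spread thus yields more information, and the difficulty of learning depends on what that width costs.

Cesa-Bianchi et al. (2025) analyze a maker that observes only the market price and the direction of each trade. They obtain regret of order $T^{2/3}$ under independence or smoothness assumptions. Maran and Restelli (2026) add limit order book (LOB) feedback, which discloses valuations lying inside the spread. With i.i.d. valuations, they obtain $\widetilde O(\sqrt T)$ regret for stochastic prices and $\widetilde O(T^{2/3})$ for oblivious adversarial prices. Vischi et al. (2026) improve the latter to $\widetilde O(\sqrt T)$, even for adaptive prices. In their model the book is as good as full feedback, up to logarithms.

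That exponent cannot be lowered, so we ask how widely it applies. The algorithm of Vischi et al. samples a bid and an ask independently and swaps them if they cross. Independence produces informative spreads, and the swap costs nothing because a trader caught between crossed quotes could only have caused a loss.

This last fact depends on the maker earning nothing from a trade beyond the price difference. Exchanges, however, often pay a rebate for each executed quote (Foucault et al., 2013; Li and Zhang, 2026). Every valuation observed in the book is then a rebate forgone. This raises two questions:

> *(i) For which rebates does LOB feedback still allow $\widetilde O(\sqrt T)$ regret?*
>
> *(ii) What is the optimal regret for the remaining rebates?*

We settle both up to logarithmic factors.

### 1.1 Original Contributions

Let $R_T^*(\rho,L)$ be the minimax expected regret under LOB feedback, with adversarial prices and i.i.d. valuations of density at most $L$. For all $T\ge2$, $\rho\in(0,1/4]$ and $L\in[3,\infty]$, we show

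$$\frac{\max\{\sqrt T,\ \rho(\kappa T)^{3/5}\}}{1024}\ \le\ R_T^*(\rho,L)\ \le\ O\left(\sqrt T\log T+\rho(\kappa T)^{3/5}\sqrt{\log T}\right).\tag{1}$$

All hidden constants in this paper are absolute.

- **A polynomial gap between the book and full feedback.** For fixed parameters with $2\rho L>1$, every algorithm has worst-case regret $\Omega(T^{3/5})$ under LOB feedback (Theorem 5.1). Full feedback still allows $\widetilde O(\sqrt T)$ (Theorem 3.4). For unrestricted valuations, the gap appears at every fixed $\rho\in(0,1/4]$.
- **A matching algorithm.** One algorithm attains the upper bound in every regime (Theorem 4.4). When $2\rho L\le1$, its high-probability bound is $O(\sqrt T\log(T/\delta))$, the bound that Vischi et al. prove without a rebate.
- **The location of the transition.** For unrestricted valuations, $\widetilde O(\sqrt T)$ regret is attainable exactly when $\rho=\widetilde O(T^{-1/10})$. For fixed $\rho$, it is attainable exactly when $\kappa=\widetilde O(T^{-1/6})$.

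**Table 1.** Regret with i.i.d. valuations and adversarial prices. The last two columns fix $\rho\in(0,1/4]$ and $L\in[3,\infty]$.

| Feedback | No rebate (Vischi et al., 2026) | $2\rho L\le1$ (this work) | $2\rho L>1$ (this work) |
|---|---|---|---|
| Full | $\widetilde O(\sqrt T)$ | $\widetilde\Theta(\sqrt T)$ | $\widetilde\Theta(\sqrt T)$ |
| LOB | $\widetilde O(\sqrt T)$ | $\widetilde\Theta(\sqrt T)$ | $\widetilde\Theta(T^{3/5})$ |

The learner knows $T$, $\rho$ and $L$. Traders respond to the posted quotes as in the earlier papers, so we do not model taker fees.

### 1.2 Related Works

The three papers above are the closest to ours. The swap already appears in the meta-algorithm of Cesa-Bianchi et al. (2025), whose lower bound also trades reward against information, under weaker feedback. Later work considers inventory constraints (Maran et al., 2026) and persistent orders (Cesa-Bianchi et al., 2026). Rebates have been studied in equilibrium and control models (Foucault et al., 2013; Li and Zhang, 2026). We know of no earlier regret analysis of rebates under LOB feedback.

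Several of our tools have precedents:

- Hiding a bump in a flat revenue curve goes back to Kleinberg and Leighton (2003).
- Our weight update combines the bonus of Exp3.P (Auer et al., 2002) with a truncation in the spirit of Catoni (2012).
- Logarithmic bounds on importance weights appear in Alon et al. (2015) and Vischi et al. (2026).
- Estimating a coarse value and a fine correction separately resembles the chaining of Cesa-Bianchi et al. (2017).
- Our price forecasts are an instance of defensive forecasting (Vovk et al., 2005) and of prediction that is unbiased given the induced decisions (Noarov et al., 2023). They use the two-point randomization of Foster (1999).

The main new ingredients are a family of instances in which every unit of spread is costly, and a confinement of paid exploration to a price window of width about $\rho\kappa$.

## 2 Preliminaries

The feasible ask–bid pairs are $\mathcal U=\{(a,b)\in[0,1]^2:a\ge b\}$. With valuation $v$ and market price $m$, the maker earns

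$$u(a,b,v,m)=(a-m+\rho)\,\mathbb 1\{v>a\}+(m-b+\rho)\,\mathbb 1\{v\le b\}.$$

The utility of Vischi et al. (2026) is the case $\rho=0$. We take $\rho\in(0,1/4]$ and $L\in[3,\infty]$ throughout.

For finite $L$, let $\mathcal F_L$ be the set of c.d.f.s of distributions on $[0,1]$ with density at most $L$. Let $\mathcal F_\infty$ contain all distributions on $[0,1]$, including those with atoms; in this case $\kappa=1$. The c.d.f. $F\in\mathcal F_L$ is unknown, and we write $S=1-F$.

**Protocol 1.** In each round $t=1,\dots,T$:

1. The adversary, knowing all earlier rounds, secretly fixes $M_t\in[0,1]$.
2. The learner uses fresh randomness to post $(A_t,B_t)\in\mathcal U$.
3. A valuation $V_t\sim F$ is drawn independently, and the learner earns $u(A_t,B_t,V_t,M_t)$.
4. The learner sees $M_t$. Under *full feedback* it also sees $V_t$. Under *LOB feedback* it sees $V_t$ if $B_t<V_t\le A_t$, and otherwise only the direction of the trade.

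As the earlier papers note, LOB feedback determines $\mathbb 1\{V_t\le x\}$ for every $x\in[B_t,A_t]$.

### 2.1 Performance Metric

The expected utility at market price $m$ is $U_m(a,b)=U^A_m(a)+U^B_m(b)$, where

$$U_m^A(a)=(a-m+\rho)S(a),\qquad U_m^B(b)=(m-b+\rho)F(b).$$

On $\mathcal U$ we have $|u|\le 5/4$ and $|U_m|\le5/4$. As in Vischi et al. (2026), the regret is

$$R_T=\sup_{(a,b)\in\mathcal U}\ \sum_{t=1}^T\big[U_{M_t}(a,b)-U_{M_t}(A_t,B_t)\big].$$

The value $R_T^*(\rho,L)$ is the infimum over learners of the supremum of $\mathbb E[R_T]$ over $F\in\mathcal F_L$ and adversaries.

For a confidence level $\delta\in(0,1)$, our algorithms use

$$k=\lceil\sqrt T\rceil,\qquad \Lambda=\log(20T/\delta),\qquad n=\lceil k\Lambda\rceil,\qquad \xi=T^{-1/4}.$$

In the upper bounds we assume $T\ge7$ and $n<T$. Otherwise they follow from $R_T\le5T/2$.

## 3 Warm up: Crossed Quotes and Full Feedback

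We first compute what the rebate does to the swap.

**Lemma 3.1.** *For every $(a,b)\in\mathcal U$ and every $m$,*

$$U_m(a,b)-\big[U_m^A(b)+U_m^B(a)\big]=(a-b)-2\rho\,\big(F(a)-F(b)\big).$$

*Equivalently,*

$$U_m(a,b)=\frac{U_m(a,a)+U_m(b,b)}2+\frac{(a-b)-2\rho\,(F(a)-F(b))}2,\tag{2}$$

*where $U_m(p,p)=\rho+(p-m)(1-2F(p))$.*

Swapping is thus harmless in expectation when the density is at most $1/(2\rho)$, and can be costly otherwise. For example, let $M_t=1/2$ and let $V_t$ be uniform on $[\frac{1-\rho}2,\frac{1+\rho}2]$. The best ask on its own is $\frac12-\frac\rho4$, and the best bid on its own is $\frac12+\frac\rho4$. Swapping them earns $5\rho/8$, whereas $(\frac12,\frac12)$ earns $\rho$. Two learners that converge to their separate optima therefore incur linear regret. For this reason our algorithms keep weights on feasible pairs.

### 3.1 Algorithm

Both of our algorithms begin by posting $(1,0)$ for $n$ rounds. This reveals $V_1,\dots,V_n$ under either feedback, since a trade at this pair means $V_t=0$. Let $F_n$ be the empirical c.d.f., and define

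$$\mathcal G=\{0,\tfrac1k,\dots,1\}\cup\{V_1,\dots,V_n\},\qquad \mathcal P=\mathcal G^2\cap\mathcal U.$$

Note that $|\mathcal G|\le2T$. Each pair $e\in\mathcal P$ starts with weight $W_{n+1}(e)=1$, and $p_t$ denotes the normalized weights. Given a utility estimate $\hat g_t(e)$ and a bound $s_t(e)$ on its second moment, we update

$$W_{t+1}(e)=W_t(e)\,\frac{1+2\eta^2s_t(e)}{1-\eta\hat g_t(e)+\eta^2\hat g_t(e)^2}.\tag{3}$$

**Algorithm 1 (full feedback).** After the first $n$ rounds, post a pair drawn from $p_t$. Apply (3) with $\hat g_t(a,b)=u(a,b,V_t,M_t)$, $s_t\equiv2$ and $\eta=T^{-1/2}$.

### 3.2 Theoretical Results

Including the samples in the grid makes it accurate even when $F$ has atoms.

**Lemma 3.2.** *With probability at least $1-\delta/5$, both of the following hold:*

1. *$\sup_x|F_n(x)-F(x)|\le\xi$.*
2. *For each $(a,b)\in\mathcal U$ there is $e\in\mathcal P$ with $|U_m(a,b)-U_m(e)|\le7/k$ for all $m\in[0,1]$.*

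Call this event $\mathcal E$. It depends only on the first $n$ rounds.

The next lemma allows unbounded estimates of either sign, which Section 4 needs. In it, $\mathbb E_t$ is the conditional expectation with respect to increasing σ-fields, the $t$-th of which determines $g_t$, $s_t$ and all earlier rounds.

**Lemma 3.3.** *Let $0<\eta\le2/5$ and $D>0$. Suppose that, for all $t>n$ and $e\in\mathcal P$,*

$$\mathbb E_t[\hat g_t(e)]=g_t(e)\in[-\tfrac54,\tfrac54],\qquad \mathbb E_t[\hat g_t(e)^2]\le s_t(e),\qquad \langle p_t,s_t\rangle\le D.$$

*Then, with probability at least $1-\delta/5$,*

$$\max_{e\in\mathcal P}\sum_{t>n}\big[g_t(e)-\langle p_t,g_t\rangle\big]\le\frac{2\log(10|\mathcal P|/\delta)}\eta+4\eta DT.$$

It follows that the rebate leaves the full-feedback exponent unchanged.

**Theorem 3.4.** *Under full feedback, for every $F\in\mathcal F_\infty$ and every adversary, Algorithm 1 has $R_T=O(\sqrt T\,\Lambda)$ with probability at least $1-\delta$.*

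## 4 Optimal Bounds for the Limit Order Book with a Rebate

Under LOB feedback, observing valuations may now cost money. Our algorithm forecasts $M_t$ and pays for observations only in a narrow window around the forecast. In that window, both the markups and the cost of widening the spread are small.

### 4.1 Algorithm

Set

$$\lambda=\min\{1/L,\,2\rho\}=2\rho(1-\kappa),\qquad \bar\kappa=\max\{\kappa,\xi\},\qquad \gamma=(\bar\kappa T)^{-1/5},$$

$$D=100(1+\Lambda)+256\,(6\rho+2/k)^2\,(\bar\kappa/\gamma+1),\qquad \eta=\sqrt{\Lambda/(DT)}.$$

These choices give $\xi\le\gamma\le1$ and $\eta\le1/10$.

**The window.** Fix a forecast $m\in[0,1]$. Let $h_A=m-\rho+\lambda$, $h_B=m+\rho$ and $\hat H(x)=x+\lambda F_n(x)$. Define

$$\ell=\max\big(\{0\}\cup\{x\in\mathcal G:\hat H(x)\le h_A-\lambda\xi\}\big),\qquad r=\min\big(\{1\}\cup\{x\in\mathcal G:\hat H(x)\ge h_B+\lambda\xi\}\big).$$

The *window* is $\mathcal N=\mathcal G\cap[\ell,r]$. Partition it into *cells* according to the value of $\lfloor F_n(x)/\gamma\rfloor$. Each cell consists of consecutive grid points, and $C(x)$ denotes the cell of $x$. The *clipped* version of a pair $(a,b)$ is $(\max\{a,\ell\},\min\{b,r\})$.

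**The quoting rule.** Let $\tilde p_t$ be the mixture of $p_t$, with weight $1-1/T$, and the point mass at $(1,0)$, with weight $1/T$. Draw a pair from $\tilde p_t$ and let $(Y,X)$ be its clipped version. Independently draw $Z\sim\mathrm{Bernoulli}(\gamma)$. Post

$$A=\begin{cases}\max C(Y)&\text{if }Z=1\text{ and }Y\in\mathcal N,\\ Y&\text{otherwise,}\end{cases}\qquad B=\begin{cases}\min C(X)&\text{if }Z=1\text{ and }X\in\mathcal N,\\ X&\text{otherwise.}\end{cases}\tag{4}$$

The pair is feasible because $B\le X\le Y\le A$.

**The estimates.** For a grid point $y\ge\ell$, estimate $S(y)$ by

$$\hat S_t(y)=\begin{cases}\dfrac{\mathbb 1\{Y\ge y\}}{q^A(y)}\,\mathbb 1\{V_t>y\}&\text{if }y>r,\\[3mm] \dfrac{\mathbb 1\{Y\in C(y)\}}{q^A(y)}\left(\mathbb 1\{V_t>Y\}+\dfrac Z\gamma\big(\mathbb 1\{V_t>y\}-\mathbb 1\{V_t>Y\}\big)\right)&\text{if }y\in\mathcal N.\end{cases}$$

In each case, $q^A(y)$ is the probability under $\tilde p_t$ of the event written above it.

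For a grid point $x\le r$, define $\hat F_t(x)$ and $q^B(x)$ symmetrically. Use the event $\{X\le x\}$ if $x<\ell$ and the event $\{X\in C(x)\}$ if $x\in\mathcal N$. Replace $Y$ by $X$ and each "$V_t>\cdot$" by "$V_t\le\cdot$". The probabilities $q^A(y)$ and $q^B(x)$ are positive because $(y,0)$ and $(1,x)$ have positive weight.

For a pair $e\in\mathcal P$ with clipped version $(y,x)$, set

$$\begin{aligned}\hat g_t(e)&=(y-m+\rho)\,\hat S_t(y)+(m-x+\rho)\,\hat F_t(x),\\ s_t(e)&=\frac{16(y-m+\rho)^2}{q^A(y)}+\frac{16(m-x+\rho)^2}{q^B(x)}.\end{aligned}\tag{5}$$

**The forecast.** Let $J_v(a,b)=\mathbb 1\{v\le b\}-\mathbb 1\{v>a\}$ be the position acquired from a trader with valuation $v$. Write $m_\tau$ for the forecast used in round $\tau$. For $v\in\mathcal G$ and $d\in\{-1,1\}$, define

$$\Sigma_t(v,d)=\sum_{n<\tau<t}(M_\tau-m_\tau)\big(d-J_v(A_\tau,B_\tau)\big).$$

Let $\pi_t$ be the distribution proportional to $\exp\big(\Sigma_t(v,d)/(2\sqrt T)\big)$, and put

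$$\psi_t(m)=\sum_{v,d}\pi_t(v,d)\,\big(d-\mathbb E[J_v(A,B)]\big).$$

Here $(A,B)$ is generated by (4) from $\tilde p_t$ and the forecast $m$, so the learner can compute $\psi_t$. It chooses $m_t$ as follows:

- If $\psi_t(0)\le0$, take $m_t=0$.
- Otherwise, if $\psi_t(1)\ge0$, take $m_t=1$.
- Otherwise, find $i$ with $\psi_t(\frac ik)>0\ge\psi_t(\frac{i+1}k)$. Randomize $m_t$ between these two points so that $\mathbb E[\psi_t(m_t)]=0$.

**Algorithm 2 (LOB feedback).** Post $(1,0)$ for $n$ rounds and build $F_n$, $\mathcal G$ and $\mathcal P$. Then, in each round $t>n$:

1. Choose the forecast $m_t$, and form the window and cells for $m=m_t$.
2. Post $(A_t,B_t)$ according to (4).
3. Compute (5) from the feedback, and update the weights by (3).

### 4.2 Theoretical Results

The first lemma shows that the window has few cells and is cheap to explore.

**Lemma 4.1.** *Let $F\in\mathcal F_L$. On $\mathcal E$, for every forecast $m\in[0,1]$:*

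1. *We have $\ell\le r$, and clipping a pair never decreases $U_m$.*
2. *There are at most $4\bar\kappa/\gamma+4$ cells, and $F$ varies by at most $3\gamma$ on each.*
3. *Every $x\in\mathcal N$ satisfies $|x-m|+\rho\le6\rho+2/k$.*
4. *In (4), $U_m(Y,X)-U_m(A,B)\le6Z\gamma\,(6\rho\bar\kappa+2/k)$.*

In the analysis of Algorithm 2, $\mathbb E_t$ conditions on the earlier rounds, on $M_t$ and on $m_t$. We write $g_t(e)$ for the value of $U_{m_t}$ at the clipped version of $e$.

**Lemma 4.2.** *The estimates (5) are computable from LOB feedback. On $\mathcal E$, they satisfy the hypotheses of Lemma 3.3 with the value of $D$ above.*

The forecasts need not be accurate. It suffices that their errors are nearly uncorrelated with the maker's positions.

**Lemma 4.3.** *Given the first $n$ rounds, with probability at least $1-\delta/5$, every $e\in\mathcal P$ satisfies*

$$\sum_{t>n}\big[U_{M_t}(e)-U_{M_t}(A_t,B_t)\big]\le\sum_{t>n}\big[U_{m_t}(e)-U_{m_t}(A_t,B_t)\big]+O(\sqrt T\,\Lambda).$$

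Up to logarithms, learning among the cells costs $\rho\sqrt{\bar\kappa T/\gamma}$ and widening the spread costs $\rho\bar\kappa\gamma^2T$. Our choice of $\gamma$ equalizes the two.

**Theorem 4.4.** *Let $\rho\in(0,1/4]$, $L\in[3,\infty]$ and $\delta\in(0,1)$. Under LOB feedback, for every $F\in\mathcal F_L$ and every adversary in Protocol 1, Algorithm 2 satisfies*

$$R_T=O\left(\sqrt T\,\Lambda+\rho\,(\kappa T)^{3/5}\sqrt\Lambda\right)$$

*with probability at least $1-\delta$, where $\Lambda=\log(20T/\delta)$.*

Taking $\delta=1/T$ gives the upper bound in (1).

## 5 A Matching Lower Bound

Neither term of Theorem 4.4 can be improved by more than a logarithmic factor, even when prices never move.

**Theorem 5.1.** *Let $T\ge1$, $\rho\in(0,1/4]$ and $L\in[3,\infty]$. For every learner with LOB feedback, there are a continuous $F\in\mathcal F_L$ and a constant market price, which may be announced in advance, such that*

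$$\mathbb E[R_T]\ge\frac1{1024}\max\left\{\sqrt T,\ \rho\,(\kappa T)^{3/5}\right\}.$$

*The bound $\sqrt T/1024$ also holds under full feedback.*

We give the intuition for fixed $\rho$ and $\kappa>0$; the proof is in Appendix C. The hard distribution has density above $1/(2\rho)$ on its entire support, so by (2) regret grows linearly with the spread. It also has a whole interval of optimal zero-spread quotes. We hide a bump of height $\varepsilon$ in one of $K$ parts of that interval. The learner then has three options:

- **Ignore the bump.** This costs $\varepsilon T$.
- **Test each part with zero spread.** A test takes $\varepsilon^{-2}$ rounds of regret $\varepsilon$, for a total of $K/\varepsilon$.
- **Cover each part with the spread and read the book.** A test takes only $1/(K\varepsilon^2)$ rounds, but each has regret $1/K$. The total over all parts is $1/(K\varepsilon^2)$.

All three costs equal $T^{3/5}$ when $K=T^{1/5}$ and $\varepsilon=T^{-2/5}$.

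## Appendix

Appendices A, B and C prove the results of Sections 3, 4 and 5, respectively.

## A Proofs for the Warm up

**Proof of Lemma 3.1.** Expanding the definitions gives

$$U^A_m(p)-U_m^B(p)=p-m+\rho-2\rho F(p),\qquad U^A_m(p)+U^B_m(p)=\rho+(p-m)(1-2F(p)).$$

Subtracting the first identity at $p=b$ from the same identity at $p=a$ proves the first claim. To obtain (2), add $U_m(a,b)+U^A_m(b)+U^B_m(a)=U_m(a,a)+U_m(b,b)$ and divide by two. ∎

**Proof of Lemma 3.2.** The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathbb P(\sup_x|F_n(x)-F(x)|>\xi)\le2e^{-2n\xi^2}$ for every $F$. Since $n\xi^2\ge\Lambda$, this is at most $\delta/10$.

For the second claim, write $V_i=\inf\{x:F(x)\ge\zeta_i\}$ with $\zeta_i$ independent and uniform on $(0,1]$. Each of the $k$ intervals $(\frac{j-1}k,\frac jk]$ contains some $\zeta_i$, except with total probability at most $ke^{-n/k}\le\delta/20$. Assume this happens.

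For $x\in[0,1]$, let $x'$ be the largest grid point not exceeding $x$. Then $x-x'\le1/k$. No sample lies in $(x',x]$, so no $\zeta_i$ lies in $(F(x'),F(x)]$. Hence $F(x)-F(x')\le2/k$.

Rounding down preserves order, so $(a',b')\in\mathcal P$. It changes each of $U^A_m$ and $U^B_m$ by at most $\frac1k+\frac54\cdot\frac2k=\frac7{2k}$. ∎

**Proof of Lemma 3.3.** Let $\omega_t(e)$ be the factor in (3), and let $z=\eta\hat g_t(e)$. For every real $z$, we have $1-z+z^2\ge3/4$ and $(1-z+z^2)(1+z+z^2)\ge1$. Therefore

$$0<\omega_t(e)\le1+z+z^2+\tfrac83\eta^2s_t(e).$$

It follows that $\mathbb E_t\langle p_t,\omega_t\rangle\le\exp(\eta\langle p_t,g_t\rangle+4\eta^2D)$. The total weight divided by the running product of these exponentials is thus a nonnegative supermartingale starting at $|\mathcal P|$. By Markov's inequality, with probability at least $1-\delta/10$,

$$\log\sum_eW_{T+1}(e)\le\log\frac{10|\mathcal P|}\delta+\eta\sum_{t>n}\langle p_t,g_t\rangle+4\eta^2DT.$$

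In the other direction, $1-\eta g_t(e)\ge1/2$ implies

$$\mathbb E_t\left[\frac1{\omega_t(e)}\right]\le\frac{1-\eta g_t(e)+\eta^2s_t(e)}{1+2\eta^2s_t(e)}\le1-\eta g_t(e)\le \exp(-\eta g_t(e)).$$

So $\exp\big(\eta\sum_{n<\tau<t}g_\tau(e)\big)/W_t(e)$ is a nonnegative supermartingale starting at $1$. By Markov's inequality and a union bound, with probability at least $1-\delta/10$, every $e$ satisfies

$$\eta\sum_{t>n}g_t(e)\le\log W_{T+1}(e)+\log\frac{10|\mathcal P|}\delta.$$

Combining the two bounds proves the lemma. ∎

**Proof of Theorem 3.4.** The first $n$ rounds cost at most $5n/2$. On $\mathcal E$, restricting the benchmark to $\mathcal P$ costs at most $7T/k$.

Apply Lemma 3.3 with $g_t=U_{M_t}$ and $D=2$, conditioning on the earlier rounds and on $M_t$. Its bound is $O(\sqrt T\Lambda)$. By the Azuma–Hoeffding inequality,

$$\sum_{t>n}\big[\langle p_t,g_t\rangle-U_{M_t}(A_t,B_t)\big]=O(\sqrt{T\Lambda})$$

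with probability at least $1-\delta/5$. Adding these four terms and taking a union bound proves the theorem. ∎

## B Proofs for the Limit Order Book

**Proof of Lemma 4.1.** Let $H(x)=x+\lambda F(x)$. Both $H$ and $\hat H$ are strictly increasing, and $|H-\hat H|\le\lambda\xi$ on $\mathcal E$. Also $h_B-h_A=2\rho\kappa$.

For $x\le y$, put $\Delta=F(y)-F(x)$. Since $\lambda\le1/L$, we have $\lambda\Delta\le y-x$. Therefore

$$U^A_m(x)-U^A_m(y)=(x-m+\rho)\Delta-(y-x)S(y)\le\Delta\,\big(H(y)-h_A\big),\tag{6}$$

$$U^B_m(y)-U^B_m(x)=(m-y+\rho)\Delta-(y-x)F(x)\le\Delta\,\big(h_B-H(x)\big).\tag{7}$$

*Claim 1.* The inequality $\ell\le r$ is trivial if $\ell=0$ or $r=1$. Otherwise it follows from $\hat H(\ell)\le h_A\le h_B\le\hat H(r)$.

If clipping raises the ask, then $\ell>0$, so $H(\ell)\le h_A$. By (6), the ask utility does not decrease. If clipping lowers the bid, then $r<1$, so $H(r)\ge h_B$. By (7), the bid utility does not decrease.

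*Claim 2.* On a cell, $F$ varies by at most $\gamma+2\xi\le3\gamma$.

Every grid point strictly between $\ell$ and $r$ has $\hat H$ in $(h_A-\lambda\xi,\,h_B+\lambda\xi)$. On these points, $\lambda F_n$ thus varies by at most $2\rho\kappa+2\lambda\xi$. If $\kappa\le1/2$, then $\lambda\ge\rho$, and $F_n$ varies by at most $2\kappa+2\xi\le4\bar\kappa$. If $\kappa>1/2$, the bound $4\bar\kappa$ is trivial. These points therefore meet at most $4\bar\kappa/\gamma+2$ cells, and $\ell$ and $r$ add at most two more.

*Claims 3 and 4.* Let $\sigma=2\lambda\xi+2/k\le4\rho\xi+2/k$. We first show that

$$h_A-\sigma\le H(x)\le h_B+\sigma\qquad\text{for all }x\in\mathcal N.\tag{8}$$

Between consecutive grid points, $H$ increases by at most $2/k$. If $\ell<1$, the grid point after $\ell$ has $\hat H>h_A-\lambda\xi$, so $H(\ell)\ge h_A-\sigma$. If $\ell=1$, then $H(\ell)=1+\lambda\ge h_A$.

Likewise, if $r>0$, the grid point before $r$ has $\hat H<h_B+\lambda\xi$, so $H(r)\le h_B+\sigma$. If $r=0$, then $H(r)=\lambda F(0)=0\le h_B$. Monotonicity of $H$ now gives (8).

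Since $H(x)-\lambda\le x\le H(x)$, (8) yields $|x-m|\le\rho+\sigma$. This proves Claim 3.

When $Z=1$, each quote either stays fixed or moves outward within one cell. By (6)–(8) and Claim 2, each move costs at most $3\gamma(2\rho\kappa+\sigma)\le3\gamma(6\rho\bar\kappa+2/k)$. This proves Claim 4. ∎

**Proof of Lemma 4.2.** We treat the ask estimates; the bid estimates are symmetric. All probabilities are conditional as in $\mathbb E_t$.

*Computability.* It suffices that each price compared with $V_t$ in a nonzero term lies in $[B_t,A_t]$. This always holds for $Y$. If $y>r$ and $Y\ge y$, then $B_t\le X\le r<y\le A_t$.

The remaining case is $Z=1$ and $Y\in C(y)$, where $A_t=\max C(y)$. Since $X\le Y$, there are two possibilities. Either $X<\ell$, so that $B_t<\ell$, or $X\in\mathcal N$, so that $B_t=\min C(X)\le\min C(y)$. In both, $y\in[B_t,A_t]$.

*Moments.* The variables $Y$, $Z$ and $V_t$ are independent. For $y>r$, the estimate has mean $S(y)$ and second moment at most $1/q^A(y)$.

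For $y\in\mathcal N$, condition on a value $Y\in C(y)$. The expression in parentheses has mean $S(Y)+(S(y)-S(Y))=S(y)$. Its second moment is at most

$$2+\frac{2\,|F(y)-F(Y)|}\gamma\le8.$$

In both cases, then, $\mathbb E_t[\hat S_t(y)]=S(y)$ and $\mathbb E_t[\hat S_t(y)^2]\le8/q^A(y)$. Together with the bid side, this gives $\mathbb E_t[\hat g_t(e)]=g_t(e)$ and $\mathbb E_t[\hat g_t(e)^2]\le s_t(e)$. Clipped pairs are feasible, so $|g_t(e)|\le5/4$.

*The average of $s_t$.* For each grid point $y<1$, the inequality $1-1/z\le\log z$ gives

$$\frac{\mathbb P(Y=y)}{\mathbb P(Y\ge y)}\le\log\frac{\mathbb P(Y\ge y)}{\mathbb P(Y>y)}.$$

The right-hand sides telescope, and $\mathbb P(Y=1)\ge1/T$. Hence $\sum_{y>r}\mathbb P(Y=y)/q^A(y)\le1+\log T$. Inside the window, the ratios $\mathbb P(Y=y)/q^A(y)$ sum to one on each cell. By Claims 2 and 3 of Lemma 4.1,

$$\mathbb E_t\left[\frac{(Y-m_t+\rho)^2}{q^A(Y)}\right]\le\frac{25}{16}(1+\log T)+(6\rho+2/k)^2\,(4\bar\kappa/\gamma+4)\le\frac D{64}.$$

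The bid side obeys the same bound. Since $p_t\le2\tilde p_t$, we get $\langle p_t,s_t\rangle\le2\cdot16\cdot2\cdot D/64=D$. ∎

**Proof of Lemma 4.3.** Condition on the earlier rounds and on $M_t$, but not on $m_t$. We claim that

$$\mathbb E\big[(M_t-m_t)\,\psi_t(m_t)\big]\le2/k.$$

In the first two cases of the forecasting rule, the product is nonpositive. In the third case $\mathbb E[\psi_t(m_t)]=0$, so the expectation equals $\mathbb E[(\frac ik-m_t)\psi_t(m_t)]$. This is at most $2/k$ because $|\psi_t|\le2$.

Let $\theta=1/(2\sqrt T)$ and $\Phi_t=\sum_{v,d}\exp(\theta\Sigma_t(v,d))$. Each increment of $\Sigma_t(v,d)$ lies in $[-2,2]$. The $\pi_t$-average of these increments has conditional mean $\mathbb E[(M_t-m_t)\psi_t(m_t)]$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain

$$\mathbb E[\Phi_{t+1}/\Phi_t]\le1+2\theta/k+4\theta^2\le1+2/T.$$

Given the first $n$ rounds, $\Phi_{T+1}$ therefore has mean at most $2|\mathcal G|\exp(2)$. By Markov's inequality, with probability at least $1-\delta/5$,

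$$\max_{v,d}\Sigma_{T+1}(v,d)\le2\sqrt T\,\big(2+\log(10|\mathcal G|/\delta)\big)=O(\sqrt T\Lambda).\tag{9}$$

For every pair, $U_M(a,b)-U_m(a,b)=(M-m)\int J_v(a,b)\,dF(v)$. The two sums in the lemma thus differ by

$$\int\sum_{t>n}(M_t-m_t)\big(J_v(e)-J_v(A_t,B_t)\big)\,dF(v).$$

All quotes involved lie in $\mathcal G$, so the integrand is unchanged when $v$ is rounded up to the grid. It is affine in $J_v(e)\in[-1,1]$, and hence at most its larger value at $\pm1$. The integrand is therefore bounded above by (9), for all $v$ and $e$ simultaneously. ∎

**Proof of Theorem 4.4.** Condition on the first $n$ rounds and assume $\mathcal E$. Lemma 3.2, Lemma 4.3 and Claim 1 of Lemma 4.1 give

$$R_T\le\frac{5n}2+\frac{7T}k+O(\sqrt T\Lambda)+\max_{e\in\mathcal P}\sum_{t>n}\big[g_t(e)-U_{m_t}(A_t,B_t)\big].$$

Lemmas 3.3 and 4.2 give

$$\max_{e\in\mathcal P}\sum_{t>n}\big[g_t(e)-\langle p_t,g_t\rangle\big]=O(\sqrt{\Lambda DT}).$$

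By the definition of $\tilde p_t$ and Claim 4 of Lemma 4.1,

$$\langle p_t,g_t\rangle-\mathbb E_t[U_{m_t}(A_t,B_t)]\le\frac5{2T}+6\gamma^2(6\rho\bar\kappa+2/k).$$

By the Azuma–Hoeffding inequality, replacing the terms $\mathbb E_t[U_{m_t}(A_t,B_t)]$ by their realizations costs $O(\sqrt{T\Lambda})$ in total, with probability at least $1-\delta/5$.

The four failure probabilities sum to less than $\delta$. Outside these failures,

$$R_T=O\big(\sqrt T\Lambda+\sqrt{\Lambda DT}+\rho\bar\kappa\gamma^2T\big).$$

Since $\bar\kappa/\gamma\le T^{1/5}\le k^2$, we have $D=O(\Lambda+\rho^2\bar\kappa/\gamma)$. The theorem now follows from

$$\sqrt{\bar\kappa T/\gamma}=\bar\kappa\gamma^2T=(\bar\kappa T)^{3/5}\le(\kappa T)^{3/5}+T^{9/20}.\qquad∎$$

## C Proof of the Lower Bound

We prove the two terms of Theorem 5.1 separately. All instances have a constant market price, so every round contributes nonnegative regret. We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the bound $\mathrm{KL}(P\|Q)\le\int(p-q)^2/q$.

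**Lemma C.1.** *Let $\Gamma=(\kappa^6T)^{1/5}$ and suppose $\Gamma\ge16$. With $M_t\equiv1/2$, every learner with LOB feedback has $\mathbb E[R_T]\ge\rho(\kappa T)^{3/5}/1024$ for some continuous $F\in\mathcal F_L$.*

**Proof.** Write each price as $\frac12+\rho x$, and use the coordinate $x$ for both quotes and valuations. Describe a distribution by the function

$$\phi(x)=1-2F(\tfrac12+\rho x).$$

Its density is $|\phi'|/2$ in the new coordinate and $|\phi'|/(2\rho)$ in the original one. We have $2\rho L=1/(1-\kappa)\ge1+\kappa$, so $|\phi'|\le1+\kappa$ guarantees the density bound. Equation (2) becomes

$$\frac{U(a,b)}\rho=1+\frac{a\phi(a)+b\phi(b)}2+\frac{(a-b)+\phi(a)-\phi(b)}2.\tag{10}$$

*Step 1: the base distribution.* Let $c=(1+3\kappa/4)/16$ and $I=[\frac14,\frac14+\frac\kappa{32}]$. Put $\phi_0(x)=c/x$ on $I$. Extend $\phi_0$ along its tangent lines at the ends of $I$, until it reaches $1$ at a point $x_-$ and $-1$ at a point $x_+$. Keep it constant beyond these points.

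For $\kappa\le1$, we have $(1+3\kappa/8)(1+\kappa/8)^2\le1+3\kappa/4$. Hence

$$1+3\kappa/8\le-\phi_0'\le1+3\kappa/4\qquad\text{on }(x_-,x_+).$$

Also $0<\phi_0\le7/16$ on $I$. It follows that $[x_-,x_+]\subset[-1,2]$, so all valuations lie in $[0,1]$ because $\rho\le1/4$.

On $[x_-,x_+]$ we have $x\phi_0(x)\le c$, with equality on $I$. For $x>0$, this holds because the convex function $c/x$ lies above its tangents. For $x\le0$, it holds because $\phi_0(x)>0$.

*Step 2: the alternatives.* Set

$$K=\lfloor\Gamma\rfloor,\qquad w=\frac\kappa{32K},\qquad \varepsilon=\frac1{64}\sqrt{\frac\Gamma T}=\frac{\kappa^{3/5}T^{-2/5}}{64}.$$

Then $K\ge16$ and $K\ge\Gamma/2$. Divide $I$, up to endpoints, into disjoint open intervals $I_1,\dots,I_K$ of length $w$. Let $\tau_j$ be the symmetric tent of height one on $I_j$, equal to zero elsewhere. Define $\phi_j=\phi_0+\varepsilon\tau_j$.

The slope of the perturbation has magnitude $2\varepsilon/w\le\kappa^2/\Gamma\le\kappa/16$. Thus

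$$1+\kappa/4\le-\phi_j'\le1+\kappa\qquad\text{almost everywhere on }(x_-,x_+).\tag{11}$$

Each $\phi_j$ therefore defines a continuous member of $\mathcal F_L$ with support $[x_-,x_+]$.

*Step 3: the cost of spread.* Projecting both quotes onto the common support preserves their order and never lowers the expected utility. It almost surely leaves the feedback unchanged. We may therefore assume that every posted pair $(a_t,b_t)$ lies in $[x_-,x_+]^2$.

Let $c_j$ be the maximum of $x\phi_j(x)$ on the support. Evaluating at the midpoint of $I_j$ gives $c_j\ge c+\varepsilon/4$. Under $\phi_j$, some zero-spread quote earns $\rho(1+c_j)$. Outside $I_j$, we have $x\phi_j(x)\le c$. By (11), the last fraction in (10) is at most $-\kappa(a-b)/8$.

Let $N_j$ count the rounds in which at least one quote lies in $I_j$. Under $\phi_j$, these observations give, on every trajectory,

$$R_T\ge\rho\left[\frac\varepsilon4\,(T-N_j)+\frac\kappa8\sum_{t=1}^T(a_t-b_t)\right].$$

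Set $\beta=\varepsilon T/\kappa$, and let $E_j$ be the event that $N_j\ge T/2$ and $\sum_t(a_t-b_t)\le\beta$. Under $\phi_j$,

$$R_T\ge\rho\varepsilon T/8\qquad\text{outside }E_j.\tag{12}$$

*Step 4: capping the total spread.* Modify the learner as follows. As soon as its next quote would take the total spread above $\beta$, it switches to $(x_-,x_-)$ for all remaining rounds.

Let $P_j$ be the joint law of the modified learner's random seed and feedback under $\phi_j$. Let $E_j'$ be the event that it never switches and that $N_j\ge T/2$. The two learners agree until the switch, so $P_j(E_j')$ equals the probability of $E_j$ for the original learner under $\phi_j$.

*Step 5: the information in one round.* At a pair $(a,b)$, the feedback is a purchase, a sale, or a valuation in $(b,a]$.

The purchase probabilities under $\phi_0$ and $\phi_j$ differ only if $b\in I_j$, and then by at most $\varepsilon/2$. The same holds for the sale probabilities and $a$. On $I_j$ we have $0<\phi_j\le1/2$, so whenever one of these probabilities differs, it is at least $1/4$ under $\phi_j$.

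The two densities differ only on $I_j$, where they differ by $\varepsilon/w$ and are at least $1/2$. The divergence between the two laws of one round's feedback is therefore at most

$$\varepsilon^2\big(\mathbb 1\{a\in I_j\}+\mathbb 1\{b\in I_j\}\big)+\frac{2\varepsilon^2}{w^2}\,\big|[b,a]\cap I_j\big|.$$

Summed over $j$, this is at most $2\varepsilon^2+2\varepsilon^2(a-b)/w^2$. The modified learner's total spread never exceeds $\beta$, so the chain rule gives

$$\frac1K\sum_{j=1}^K\mathrm{KL}(P_0\|P_j)\le\frac{2\varepsilon^2T}K+\frac{2\varepsilon^2\beta}{Kw^2}=\frac{2\varepsilon^2T}K+\frac{2048\,K\varepsilon^3T}{\kappa^3}\le\frac1{1024}+\frac1{128}<\frac1{100}.$$

*Step 6: conclusion.* Since $\sum_jN_j\le2T$, at most four of the events $E_j'$ occur together. By Pinsker's and Jensen's inequalities,

$$\frac1K\sum_{j=1}^KP_j(E_j')\le\frac4K+\sqrt{\frac1{200}}<\frac12.$$

For some $j$, the original learner thus avoids $E_j$ with probability at least $1/2$ under $\phi_j$. By (12), its expected regret is at least $\rho\varepsilon T/16=\rho(\kappa T)^{3/5}/1024$. ∎

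The other term follows from a standard two-point argument.

**Lemma C.2.** *With $M_t\equiv\rho$, every learner with full feedback has $\mathbb E[R_T]\ge\sqrt T/1024$ for some $F\in\mathcal F_3$.*

**Proof.** Define a survival function by

$$S_0(a)=\begin{cases}1&\text{on }[0,\frac12],\\ 1/(2a)&\text{on }[\frac12,\frac34],\\ \frac83(1-a)&\text{on }[\frac34,1].\end{cases}$$

Then $aS_0(a)\le1/2$, with equality on $[\frac12,\frac34]$. Let $\varepsilon=1/(64\sqrt T)$, $I_1=(\frac12,\frac58)$ and $I_2=(\frac58,\frac34)$. For $j=1,2$, put $S_j=S_0+\varepsilon\tau_j$, where $\tau_j$ is the symmetric unit tent on $I_j$. Both densities are at most $3$, and both are at least $1/2$ on $[\frac12,\frac34]$.

Valuations exceed $1/2\ge2\rho$ almost surely, so no bid has positive expected utility. The ask utility is $aS_j(a)$. Under $S_j$, the midpoint of $I_j$ with bid $0$ earns at least $\frac12+\frac\varepsilon2$. Any pair whose ask lies outside $I_j$ earns at most $\frac12$.

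The densities differ by $16\varepsilon$ on a set of length $1/4$ and agree elsewhere. The divergence between $T$ samples is therefore at most $128\varepsilon^2T=1/32$, and their total variation distance is at most $1/8$.

Let $P_j$ be the law of the interaction under $S_j$, and let $E$ be the event that at least $T/2$ asks lie in $I_1$. Then $P_1(E^c)+P_2(E)\ge7/8$. The regret is at least $\varepsilon T/4$ on $E^c$ under $S_1$, and on $E$ under $S_2$. One of the two instances thus has expected regret at least $\frac7{16}\cdot\frac{\sqrt T}{256}\ge\frac{\sqrt T}{1024}$. ∎

**Proof of Theorem 5.1.** We have $\mathcal F_3\subseteq\mathcal F_L$, and full feedback determines LOB feedback. If $\rho(\kappa T)^{3/5}\le\sqrt T$, Lemma C.2 therefore proves the claim.

Otherwise, the identity $(\kappa T)^{3/5}=\sqrt{\Gamma T}$ gives $\Gamma>\rho^{-2}\ge16$, and Lemma C.1 applies. The statement for full feedback is Lemma C.2. ∎
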